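\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fav}{\trianglerighteq}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Minimal Preference Profiles on Atomless Allocation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Gao (2021) orders preference profiles by the ranking vectors of their Pareto efficient allocations. He shows that a profile on a finite allocation space is minimal exactly when it is strict and makes every allocation efficient. We extend this theorem to atomless allocation spaces and to measure spaces of individuals. Among Borel profiles that admit a Borel choice of efficient improvements, a profile on an atomless space is minimal up to null sets if and only if it is strict and the uniform lottery is ordinally efficient. For finitely many individuals with continuous preferences on a Peano continuum, we characterize the minimal profiles whose ranking frontier is closed, with no exception for null sets. Already with three individuals, Gao's two conditions are then neither necessary nor sufficient. We also treat exchange economies with continuous, strictly monotone private preferences.
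\end{abstract}

\section{Introduction}

Some societies can give every member something close to her first choice. In others, any gain for one member must be paid for by another. \citet{gao} turns this contrast into an order on preference profiles, and thereby gives a precise meaning to the question of which profiles contain the most conflict.

In his framework, a profile $P$ is more Pareto-favorable than $P'$, written $P\fav P'$, if some map $\psi$ from the Pareto set $PE(P')$ onto $PE(P)$ satisfies
\[
R(P,\psi(x))\le R(P',x)\qquad\text{for all }x\in PE(P').
\]
Here $R(P,x)$ lists the position of $x$ in each individual's ranking. Gao's main theorem concerns finitely many individuals and allocations. It identifies the minimal profiles as the strict ones under which no allocation is Pareto dominated. He leaves open the extension to continuous allocation spaces with continuous utilities, and to large populations. We know of no later work on either question.

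\medskip

We take up both. The ranking of an allocation becomes the measure of the set of allocations preferred to it, under a fixed probability measure that we call the uniform lottery. The definition of $\fav$ is unchanged. Our results are as follows.

\begin{itemize}
\item Theorem \ref{thm:gen} covers finite and atomless allocation spaces, and a measure space of individuals. Profiles are Borel and admit a Borel choice of efficient improvements. On an atomless space, a profile is minimal up to null sets if and only if it is strict and the uniform lottery is \emph{ordinally efficient}. When both spaces are finite, the theorem is Gao's.
\item Theorem \ref{thm:cont} compares continuous profiles of finitely many individuals on a Peano continuum, such as a convex body. For profiles with a closed ranking frontier, it gives necessary and sufficient conditions for minimality, with no exceptional set.
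\item Theorem \ref{thm:generic} examines the continuous profiles that meet Gao's two conditions. With two individuals all of them are minimal in rankings. With three or more, on a convex body, an open and dense subset of them is not.
\item Theorem \ref{thm:private} concerns exchange economies with at least three individuals. A profile of continuous, strictly monotone private preferences is minimal in rankings, among all continuous profiles, if and only if everyone has the same linear preference.
\end{itemize}

Several strands of earlier work bear on these results.

First, three devices come from \citet{gao}: summing rankings over allocations, breaking ties in opposite directions, and swapping a dominated allocation with one that dominates it. The new feature is that an atomless space can be mapped onto itself in a way that redistributes its measure. A finite space cannot, which is why lotteries play no part in his theorem.

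Second, ordinal efficiency is the criterion of \citet{bm}. Its gap from ex post efficiency, with finitely many outcomes, is studied by \citet{as} and \citet{ers}. Our improving trades are a version of the dominated sets in the former paper. The dual condition in Theorem \ref{thm:generic} is an approximate form of the welfare theorem of \citet{mclennan} and \citet{carroll}. In those papers lotteries are the objects of choice. Here the order involves only deterministic allocations, and lotteries appear in the answer.

Third, evaluating an outcome by its position relative to a uniformly random one is familiar from the quantile shares of \citet{bfhn} and the rank guarantees of \citet{bhm}. These authors ask what can be guaranteed at every profile, rather than how two profiles compare.

Lastly, the rankings of a strict profile on an atomless space are distributed according to a copula. \citet{af} give separate necessary and sufficient conditions for a copula to be minimal in the concordance order. Their conditions resemble, respectively, universal efficiency and a constant sum of utilities. The order $\fav$ is different, since it compares frontiers rather than distribution functions.

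\medskip

Section \ref{sec:ex} explains the main idea with a cake shared by three people. Section \ref{sec:gen} treats general preferences, and Section \ref{sec:str} treats continuous and private ones. Section \ref{sec:flap} exhibits minimal profiles that violate Gao's conditions, and Section \ref{sec:con} lists what remains open. All proofs are collected in the Appendix.

\section{A Three-Individual Example}\label{sec:ex}

Let $X=\{x\in\R^3_+:x_1+x_2+x_3=1\}$ be the divisions of a cake, and let $\mu$ be normalized area. Individual $i$ likes her own share and dislikes concentration:
\[
u_i(x)=\frac{x_i}{1+\max_jx_j}.
\]
Call this profile $P$. Its indifference sets are finite unions of segments, so they have no area. Its utility vectors lie on the surface
\begin{equation}\label{eq:surface}
\Sigma=\Big\{v\in\R^3:\ v_1+v_2+v_3+\max_jv_j=1\Big\},
\end{equation}
on which no point dominates another. Thus $P$ satisfies both of Gao's conditions.

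Now consider six divisions:
\[
\begin{array}{cc|cc}
x^k&u(x^k)&y^k&u(y^k)\\\hline
(15,10,1)/26&(15,10,1)/41&(15,5,5)/25&(15,5,5)/40\\
(13,5,10)/28&(13,5,10)/41&(13,13,1)/27&(13,13,1)/40\\
(10,13,5)/28&(10,13,5)/41&(10,10,10)/30&(10,10,10)/40
\end{array}
\]
Each individual sees the same three numerators on both sides, and her utilities on the right have the smaller denominator. Move a small and equal amount of probability from a neighborhood of each $x^k$ to $y^k$. Everyone prefers the resulting lottery $\lambda$ to $\mu$ in the sense of stochastic dominance.

There is a continuous onto map $h:X\to X$ that carries $\mu$ to $\lambda$ (Lemma \ref{lem:reweight}). Let $P'$ have utilities $u_i\circ h$. It offers the same utility vectors as $P$, but good ones now occupy more of the space. Each utility vector therefore has a weakly worse ranking under $P'$, and some have a strictly worse one. So $P$ is not minimal.

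\begin{rem}[About Constant Sums]
The selfish profile $u_i(x)=x_i$ admits no such reweighting, because expected shares sum to one under every lottery. Our results show that its rankings cannot be worsened by any other continuous profile either.
\end{rem}

\begin{rem}[About Cardinal Scores]
In his one continuous example, \citet{gao} rescales utilities to $[0,1]$. That score depends on the utility representation. We keep the ordinal ranking used in his main theorem.
\end{rem}

\section{General Preferences on Finite or Atomless Allocation Space}\label{sec:gen}

\subsection{Setup and Definitions}

The allocations form a standard Borel space $X$ with a probability measure $\mu$, the \emph{uniform lottery}. We assume that either $X$ is finite and $\mu$ is normalized counting measure, or $\mu$ is atomless.

The individuals form a standard Borel space $N$ with a probability measure $m$ that is not a point mass. The leading case is a finite set of at least two individuals with equal weights. In general, ``every individual'' means $m$-almost every individual, and vectors indexed by $N$ are compared almost everywhere. We fix a Borel set $S\subset N$ with $0<m(S)<1$.

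A \emph{profile} $P$ gives each $i$ a complete and transitive relation $\succsim_i$ on $X$, with $\{(i,x,y):x\succsim_iy\}$ Borel. Write $x\succsim_Py$ if $x\succsim_iy$ for every individual. Then $x\in PE(P)$ means that $y\succsim_Px$ implies $x\succsim_Py$. As part of the definition of a profile, we require a Borel map
\[
e:X\to PE(P)\qquad\text{with}\qquad e(x)\succsim_Px\ \text{ for all }x .
\]
This is automatic when $X$ is finite, and in the setting of Section \ref{sec:str}. It makes $PE(P)=\{x:x\succsim_Pe(x)\}$ Borel, so we may take $e$ to be the identity on $PE(P)$.

Rankings are defined by
\[
R(P_i,x):=\mu\{z:z\succ_ix\},\qquad R(P,x):=(R(P_i,x))_{i\in N}.
\]
On a finite space, Gao's ranking is $1+\#X\cdot R(P_i,x)$. A preference is \emph{strict} if $\mu\{z\ne x:z\sim_ix\}=0$ for all $x$, and a profile is strict if every individual's preference is. On a finite space this excludes all ties. On an atomless space it excludes thick indifference sets.

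\begin{defn}[Gao's Order]
We write $P\fav P'$ if there is an onto map $\psi:PE(P')\to PE(P)$, called a \emph{witness}, such that
\begin{equation}\label{eq:witness}
R(P,\psi(x))\le R(P',x)\qquad\text{for all }x\in PE(P').
\end{equation}
\end{defn}

No measurability is required of $\psi$. A profile $P$ is \emph{maximal} if $P'\fav P$ implies $P\fav P'$. It is an \emph{upper bound} if $P\fav P'$ for all $P'$, and a \emph{lower bound} if $P'\fav P$ for all $P'$.

\begin{defn}[Minimality]
A profile $P$ is \emph{$\fav$-minimal} if $P\fav P'$ implies $P'\fav P$. It is \emph{rank-minimal} if, for every $P'$ and every witness of $P\fav P'$, equality holds in \eqref{eq:witness} at every $x$. It is \emph{essentially minimal} if equality always holds outside a $\mu$-null set of $x$.
\end{defn}

Rank-minimality is minimality for the strict relation in Remark 3 of \citet{gao}. Essential minimality suits Borel profiles, which can be altered on a null set without changing the ranking of any other allocation.

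\begin{defn}[Ordinal Efficiency]
A \emph{lottery} is a Borel probability measure $\nu$ on $X$. It \emph{weakly dominates} $\mu$ under $P$ if, for every individual $i$,
\begin{equation}\label{eq:sd}
\nu\{z:z\succ_ix\}\ge\mu\{z:z\succ_ix\}\qquad\text{for all }x\in X .
\end{equation}
We call $\mu$ \emph{ordinally efficient} under $P$ if each such $\nu$ satisfies \eqref{eq:sd} with equality for every individual.
\end{defn}

\subsection{Extremal Elements}

\begin{thm}[Extremal Elements on Finite or Atomless Spaces]\label{thm:gen}
Consider all profiles on $(X,\mu)$, as defined above.
\begin{itemize}
\item[(a)] $P$ is maximal if and only if it is an upper bound, if and only if $PE(P)$ is a singleton.
\item[(b)] If $\mu$ is atomless, then $P$ is essentially minimal if and only if
\begin{itemize}
\item[(i)] $\mu$ is ordinally efficient under $P$, and
\item[(ii)] $P$ is strict.
\end{itemize}
\item[(c)] If $X$ is finite, the three notions of minimality coincide. They hold if and only if $PE(P)=X$ and $P$ is strict.
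\end{itemize}
\end{thm}

For finite $N$ and $X$, parts (a) and (c) are Theorem 1 of \citet{gao}. The main addition is (b). Gao's condition $PE(P)=X$ says that the uniform lottery is efficient ex post. On an atomless space it must be efficient ex ante, and Section \ref{sec:ex} shows that the difference matters.

\subsection{Transitions between Profiles and Lotteries}

Part (b) rests on three lemmas. The first says that no preference has a worse distribution of rankings than the uniform distribution.

\begin{lem}[Distribution of Rankings]\label{lem:dist}
For every Borel preference $P_i$:
\begin{itemize}
\item[(a)] $\mu\{x:R(P_i,x)<a\}\ge a$ for all $a\in[0,1]$.
\item[(b)] $\int R(P_i,x)\,d\mu(x)\le\frac12(\mu\times\mu)\{(z,x):z\ne x\}$, with equality if $P_i$ is strict.
\item[(c)] If $\mu$ is atomless and $P_i$ is strict, then $R(P_i,\cdot)$ is uniform on $[0,1]$ under $\mu$.
\end{itemize}
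\end{lem}

Suppose $P\fav P'$. Draw an allocation uniformly, and replace it by one whose ranking vector under $P$ is at least as good as that of the draw under $P'$. By Lemma \ref{lem:dist}(a), the result weakly dominates the uniform lottery. We write $\phi_*\mu$ for the image of $\mu$ under a map $\phi$.

\begin{lem}[From Profiles to Lotteries]\label{lem:tolottery}
Let $\psi$ witness $P\fav P'$. There is a $\mu$-measurable map $\phi:X\to PE(P)$ such that:
\begin{itemize}
\item[(a)] $R(P,\phi(x))\le R(P',x)$ for all $x\in X$, and equality fails wherever it fails in \eqref{eq:witness};
\item[(b)] $\phi_*\mu$ weakly dominates $\mu$ under $P$.
\end{itemize}
\end{lem}

On an atomless space the passage can be reversed.

\begin{lem}[From Lotteries to Profiles]\label{lem:toprofile}
Let $\mu$ be atomless. Suppose $\nu$ weakly dominates $\mu$ under $P$ and $\nu(PE(P))=1$. Then there are a strict profile $P'$ with $PE(P')=X$ and a Borel witness $\psi$ of $P\fav P'$ with $\psi_*\mu=\nu$.
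\end{lem}

\section{Continuous Preferences on Structured Allocation Space}\label{sec:str}

The profile in Lemma \ref{lem:toprofile} is typically discontinuous. We now require both $P$ and its rivals to be continuous, and we no longer disregard null sets.

From here on $N=\{1,\dots,n\}$ with $n\ge2$. The space $X$ is a \emph{Peano continuum}: a compact, connected, locally connected metric space with more than one point. The measure $\mu$ is atomless and has full support. A profile is \emph{continuous} if it is represented by a continuous map $u=(u_1,\dots,u_n):X\to\R^n$. Maximality, bounds, rank-minimality and $\fav$-minimality are now taken within the continuous profiles. Essential minimality keeps its meaning from Section \ref{sec:gen}.

\subsection{Social Preferences}

We first let each $u_i$ depend on the whole allocation. Define the \emph{ranking frontier}
\[
F(P):=\{R(P,x):x\in PE(P)\}\subset[0,1]^n .
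\]
For a strict continuous profile, $F(P)$ is closed whenever $PE(P)$ is.

\begin{thm}[Extremal Elements among Continuous Profiles]\label{thm:cont}
Let $P$ be a continuous profile.
\begin{itemize}
\item[(a)] $P$ is maximal if and only if it is an upper bound, if and only if $PE(P)$ is a singleton.
\item[(b)] Suppose $F(P)$ is closed. Then $P$ is rank-minimal if and only if
\begin{itemize}
\item[(i)] every lottery that weakly dominates $\mu$ satisfies \eqref{eq:sd} with equality for all $i$ and all $x\in PE(P)$, and
\item[(ii)] no coordinate is constant on a nonempty relatively open subset of $F(P)$.
\end{itemize}
It is $\fav$-minimal if and only if, in addition, each point of $F(P)$ is the ranking vector of continuum many allocations.
\item[(c)] A lower bound exists if and only if $n=2$.
\end{itemize}
\end{thm}

Condition (i) is ordinal efficiency tested only at efficient allocations, and (ii) is strictness tested only along the frontier. The cardinality condition arises because duplicating efficient allocations moves a profile down in $\fav$ without changing its frontier.

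The proof uses four lemmas. The first follows quickly from a theorem of \citet{schoenfeld}.

\begin{lem}[Continuous Reweighting]\label{lem:reweight}
There is a continuous onto map $f:X\to[0,1]$ that is uniformly distributed under $\mu$. For every lottery $\lambda$ with full support, there is a continuous map $h:X\to X$ with $h_*\mu=\lambda$ under which every point has continuum many preimages.
\end{lem}

\begin{lem}[No Slack]\label{lem:slack}
Every rank-minimal profile satisfies (i), whether or not $F(P)$ is closed.
\end{lem}

\begin{lem}[No Flat Pieces]\label{lem:flat}
Every rank-minimal profile with $F(P)$ closed satisfies (ii).
\end{lem}

Suppose individual $i$ is indifferent along a piece of the frontier. Then (i) forces a gap in her efficient utility levels just below that piece. We push part of the piece into the gap while keeping it efficient.

\begin{lem}[Rigidity]\label{lem:rigid}
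If $F(P)$ is closed and (i) and (ii) hold, then $P$ is rank-minimal.
\end{lem}

Here (i) determines, almost everywhere, on which side of each efficient ranking level a rival profile lies. By (ii), a dense set of frontier points is squeezed between such levels. Continuity of the rival then removes the exceptional set.

We can now say how far Gao's two conditions are from being sufficient. Let $\mathcal G$ be the set of continuous $u:X\to\R^n$ whose profile is strict and has $PE(P)=X$. Give $\mathcal G$ the uniform norm.

\begin{thm}[Profiles That Meet the Finite Conditions]\label{thm:generic}
\leavevmode
\begin{itemize}
\item[(a)] For a profile $P$ represented in $\mathcal G$, the following are equivalent:
\begin{itemize}
\item[(1)] $P$ is rank-minimal;
\item[(2)] $P$ is essentially minimal;
\item[(3)] $\mu$ is ordinally efficient under $P$;
\item[(4)] for each $\epsilon>0$ there are continuous nondecreasing $g_i:[0,1]\to\R$ such that $D_g(x):=\sum_i\big[R(P_i,x)+g_i(R(P_i,x))\big]$ satisfies $\int D_g\,d\mu-\min_XD_g\le\epsilon$.
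\end{itemize}
\item[(b)] If $n=2$, these conditions hold throughout $\mathcal G$.
\item[(c)] If $n\ge3$ and $X\subset\R^d$ is a convex body with normalized Lebesgue measure, they fail on an open and dense subset of $\mathcal G$.
\end{itemize}
\end{thm}

Condition (4) is an approximate constant-sum property. After the rankings are stretched suitably, no allocation has a total much below the average.

\subsection{Private Preferences}

Let $\omega\in\R^L_{++}$ be an endowment of $L$ divisible goods. Let
\[
X=\Big\{x\in(\R^L_+)^n:\ \sum_ix_i=\omega\Big\},
\]
and let $\mu$ be normalized Lebesgue measure on this polytope. Preferences are \emph{private and strictly monotone} if $u_i$ depends only on $x_i\in[0,\omega]$ and is strictly increasing in each good.

\begin{thm}[Minimality in Exchange Economies]\label{thm:private}
Let $n\ge3$, and let $P$ be continuous, private and strictly monotone. The following are equivalent:
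\begin{itemize}
\item[(1)] $P$ is rank-minimal;
\item[(2)] $P$ is essentially minimal;
\item[(3)] $PE(P)=X$;
\item[(4)] there is $p\in\R^L_{++}$ such that every $P_i$ is represented by $p\cdot x_i$.
\end{itemize}
\end{thm}

No convexity or differentiability is assumed. For indivisible objects, \citet[Theorem 2]{gao} finds that agreement on the best objects is least favorable. With divisible goods, and against all continuous rivals, agreement is not enough: the common preference must also treat the goods as perfect substitutes.

\section{An Example of Minimality with Inefficiency or Ties}\label{sec:flap}

Neither of Gao's conditions is necessary for rank-minimality. Let $X=\{x\in\R^2_+:x_1+x_2\le2\}$ with normalized area, write $\sigma=x_1+x_2$, and set
\[
u_1=\frac{x_1}{\max\{1,\sigma\}},\qquad u_2=\frac{x_2}{\max\{1,\sigma\}},\qquad u_3=1-\sigma .
\]
For $\sigma\le1$ this is a division of a cake. Raising $\sigma$ beyond $1$ along a ray harms individual 3 and helps nobody. The profile is strict, and $PE(P)=\{\sigma\le1\}$ has measure $1/4$.

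The frontier is the image of the simplex under continuous, strictly decreasing changes of the coordinates. So it is closed and satisfies (ii) of Theorem \ref{thm:cont}. With $u_3^+=\max\{u_3,0\}$ we have $u_1+u_2+u_3^+=1$. A lottery that weakly dominates $\mu$ therefore leaves the mean, and hence the distribution, of each of these three functions unchanged. This gives (i). The profile is thus rank-minimal, although three quarters of the allocations are inefficient.

Replacing $u_3$ by $u_3^+$ preserves the frontier and the argument. The result is a rank-minimal profile with an indifference set of measure $3/4$. Composing either profile with the map $h$ of Lemma \ref{lem:reweight} for $\lambda=\mu$ gives a $\fav$-minimal profile with the same features.

\section{Conclusion}\label{sec:con}

On atomless spaces, the least favorable profiles are identified by the ex ante efficiency of the uniform lottery. Our results leave three questions open.

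First, for continuous profiles whose frontier is not closed, we have shown only that condition (i) of Theorem \ref{thm:cont} is necessary. Second, we have not treated allocation spaces with atoms of unequal weight. Lastly, Theorem \ref{thm:private} allows rivals with social preferences. If rivals must also be private, more profiles may be minimal.

\appendix

\section{Main Proofs}

We abbreviate $R_i(x)=R(P_i,x)$ and $R(x)=R(P,x)$. Primes refer to $P'$. We write $\{\succ_ix\}$ for $\{z:z\succ_ix\}$, and similarly $\{\succsim_ix\}$.

\subsection{Proof of Lemma \ref{lem:dist}}

\begin{proof}
(a) Let $B=\{R_i\ge a\}$. For $x\in B$ we have $\mu\{z:x\succsim_iz\}\le1-a$. Draw $k\ge2$ allocations independently from $\mu$. If all lie in $B$, then one of them lies in $B$ and is weakly preferred to the others. Hence $\mu(B)^k\le k(1-a)^{k-1}$. Taking $k$-th roots and letting $k\to\infty$ gives $\mu(B)\le1-a$.

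(b) The integral is $(\mu\times\mu)\{(z,x):z\succ_ix\}$. By symmetry this equals $\frac12(\mu\times\mu)\{(z,x):z\not\sim_ix\}$.

(c) By (b), $\int_0^1\mu\{R_i\ge a\}\,da=\frac12$. So (a) is an equality for almost all $a$, which determines the distribution.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tolottery}}

\begin{proof}
Let $G=\{(x,y)\in X\times PE(P):R(y)\le R'(x)\}$, and let $G_1\subset G$ be the part where $R(y)\ne R'(x)$. Both sets are Borel. For every $x$, the pair $(x,\psi(e'(x)))$ lies in $G$.

By the Jankov--von Neumann theorem, a Borel subset of a product of standard Borel spaces has a universally measurable selection on its analytic projection \citep[Theorems 18.1 and 21.10]{kechris}. Let $\phi$ select from $G_1$ on the projection of $G_1$, and from $G$ elsewhere. This gives (a).

By Fubini's theorem, for almost every $i$ we have $R_i\circ\phi\le R_i'$ $\mu$-almost everywhere. Fix such an $i$ and any $w\in X$, and put $a=R_i(w)$. Since $R_i(z)<a$ implies $z\succ_iw$, Lemma \ref{lem:dist}(a) yields
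\[
\phi_*\mu\{\succ_iw\}\ge\mu\{R_i\circ\phi<a\}\ge\mu\{R_i'<a\}\ge a=\mu\{\succ_iw\}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:toprofile}}

\begin{proof}
Any two standard Borel spaces with atomless probability measures are related by a measure-preserving Borel isomorphism \citep[Theorem 17.41]{kechris}. Apply this to $(X,\mu)$ and $(PE(P)\times[0,1],\nu\times\mathrm{Leb})$, and project on the first factor. We obtain a Borel onto map $\psi:X\to PE(P)$ with $\psi_*\mu=\nu$.

Fix a Borel injection $\tau:X\to\R$. Under $P'$, individual $i$ compares $x$ and $y$ as she compares $\psi(x)$ and $\psi(y)$ under $P$. She breaks ties in favor of larger $\tau$ if $i\in S$, and of smaller $\tau$ otherwise. These preferences are jointly Borel and have no ties.

Suppose $y\succsim_{P'}x$. Then $\psi(y)\succsim_P\psi(x)$. Since $\psi(x)$ is efficient, every individual is indifferent between $\psi(x)$ and $\psi(y)$. The two tie-breaking rules then force $\tau(x)=\tau(y)$. Hence $PE(P')=X$, and the identity serves as $e'$. Finally,
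\[
R_i'(x)\ge\nu\{\succ_i\psi(x)\}\ge R_i(\psi(x)),
\]
so $\psi$ is a witness.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

\begin{proof}
(a) If $PE(P)=\{x^*\}$, then $x^*=e(z)\succsim_Pz$ for all $z$, so $R(x^*)=0$. The constant map witnesses $P\fav P'$ for every $P'$. Thus $P$ is an upper bound, and upper bounds are maximal. Profiles with a single efficient allocation exist. A maximal profile $P$ must be more favorable than such a profile, so $PE(P)$ is the image of a singleton.

\medskip
(b) \emph{Sufficiency.} Let $\psi$ witness $P\fav P'$. Take $\phi$ from Lemma \ref{lem:tolottery} and let $\nu=\phi_*\mu$. By (i), almost every $i$ has $\nu\{\succ_iz\}=R_i(z)$ for all $z$. By (ii), her indifference relation is $(\mu\times\nu)$-null. Therefore
\[
\int R_i\circ\phi\,d\mu=(\mu\times\nu)\{(z,y):z\succ_iy\}=1-\int\nu\{\succ_iz\}\,d\mu(z)=\frac12\ge\int R_i'\,d\mu ,
\]
where the last two steps use Lemma \ref{lem:dist}(b). Since $R\circ\phi\le R'$, Fubini's theorem gives $R(\phi(x))=R'(x)$ for $\mu$-almost every $x$. By Lemma \ref{lem:tolottery}(a), equality holds in \eqref{eq:witness} outside a null set.

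\emph{Necessity.} Let $P$ be essentially minimal, and let $\nu$ weakly dominate $\mu$. Put $\nu^*=e_*\nu$. For almost every $i$ we have $e(z)\succsim_iz$ for $\nu$-almost every $z$. So $\nu^*$ gives each of her upper contour sets at least as much probability as $\nu$ does. Hence Lemma \ref{lem:toprofile} applies to $\nu^*$ and provides $P'$ and $\psi$.

By essential minimality and Fubini's theorem, almost every $i$ has $R_i\circ\psi=R_i'$ $\mu$-almost everywhere. By Lemma \ref{lem:dist}(c) applied to $P_i'$, her ranking $R_i$ is then uniform under $\nu^*$. For every $x$,
\[
R_i(x)\le\nu\{\succ_ix\}\le\nu\{\succsim_ix\}\le\nu^*\{\succsim_ix\}\le\nu^*\{R_i\le R_i(x)\}=R_i(x).
\]
Equality in the first step is (i). Equality in the second step, for $\nu=\mu$, is (ii).

\medskip
(c) Essential minimality and rank-minimality agree, since there are no nonempty null sets. Next, $\fav$-minimality implies rank-minimality. Indeed, if $\psi$ witnesses $P\fav P'$ and $\chi$ witnesses $P'\fav P$, then
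\begin{equation}\label{eq:roundtrip}
R'(\chi(\psi(x)))\le R(\psi(x))\le R'(x)\qquad\text{for }x\in PE(P').
\end{equation}
Rankings represent preferences and $x$ is efficient, so these are equalities.

Suppose $P$ is strict and $PE(P)=X$. Any witness $\psi$ of $P\fav P'$ is then a permutation of $X$. By Lemma \ref{lem:dist}(b), $\int R_i\circ\psi\,d\mu\ge\int R_i'\,d\mu$. So \eqref{eq:witness} is an equality, $\psi^{-1}$ witnesses $P'\fav P$, and $P$ is $\fav$-minimal.

It remains to show that a rank-minimal $P$ is strict and has $PE(P)=X$. Form $P'$ by breaking all ties of $P$ with $\tau$, as in the proof of Lemma \ref{lem:toprofile}. Then $R'\ge R$ and $PE(P)\subset PE(P')$, so $e$ restricts to a witness of $P\fav P'$. If $PE(P')=X$, rank-minimality forces $R\circ e=R=R'$. Then $P=P'$, and we are done.

Otherwise take $x\notin PE(P')$. Among the allocations that dominate $x$ under $P'$, let $y$ minimize $\int_SR_i'(y)\,dm(i)$. As $P'$ has no ties, $y\in PE(P')$. Form $P''$ by swapping $x$ and $y$ in the preferences of all $i\in S$. Other allocations keep their rankings, and
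\[
R'(y)\le R''(y),\qquad R'(y)\le R''(x)\le R'(x).
\]
The lower bounds show that $PE(P')\setminus\{y\}\subset PE(P'')$. Also $x\in PE(P'')$. It is not dominated by $y$, because $S$ now prefers $x$. Any other allocation dominating it would dominate $x$ under $P'$ and be preferred to $y$ throughout $S$, contrary to the choice of $y$.

Send $x$ to $y$, and every other $z\in PE(P'')$ to $e'(z)$. This witnesses $P'\fav P''$, and the inequality at $x$ is strict outside $S$. Composing with $e$ contradicts the rank-minimality of $P$.
\end{proof}

\subsection{Facts about Continuous Profiles}

Let $u$ represent a continuous profile in the setting of Section \ref{sec:str}. For $e(x)$, take a maximizer of $\sum_iu_i$ over $\{y:u(y)\ge u(x)\}$. This constraint correspondence has closed graph and nonempty compact values. The measurable maximum theorem therefore provides a Borel choice of maximizer \citep[Theorem 18.19]{ab}.

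The range of $u_i$ is an interval, and nonempty open sets have positive measure. So $T_i(t)=\mu\{u_i>t\}$ is strictly decreasing on that interval. It is also right-continuous, and $R_i=T_i\circ u_i$. This gives the following facts.
\begin{itemize}
\item[(F1)] $x\succ_iy$ if and only if $R_i(x)<R_i(y)$. In particular, distinct points of $F(P)$ are incomparable.
\item[(F2)] $R_i$ is lower semicontinuous. It is continuous if $P_i$ is strict.
\item[(F3)] If $F(P)$ is closed, then $R(x)\mapsto u(x)$ is a homeomorphism from $F(P)$ onto $u(PE(P))$. Indeed, each $T_i$ has a continuous inverse, so this map is a continuous bijection on a compact set.
\item[(F4)] A lottery $\nu$ weakly dominates $\mu$ if and only if each $u_i$ is stochastically at least as large under $\nu$ as under $\mu$. In that case, equality throughout \eqref{eq:sd} is equivalent to equality of the means of $u_i$, and also to equality of the means of $R_i$.
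\end{itemize}

An \emph{improving trade} consists of lists $x^1,\dots,x^k$ and $y^1,\dots,y^k$ that each individual can match one to one so that she strictly prefers each $y$ to its partner $x$.
\begin{itemize}
\item[(F5)] If there is an improving trade, then $\mu$ is not ordinally efficient.
\end{itemize}
To see this, take open neighborhoods $V_l$ of $x^l$ on which these strict preferences persist, and let $\theta=\min_l\mu(V_l)/k$. Then $\mu+\theta\sum_l\big(\delta_{y^l}-\mu(\cdot\mid V_l)\big)$ is a lottery. It weakly dominates $\mu$ and raises the mean of every $u_i$.

\subsection{Proof of Lemma \ref{lem:reweight}}

\begin{proof}
The first claim is known \citep[see][]{kellerer}, and we include a short argument. Let $(z_k)$ be dense in $X$, let $\xi_k$ be independent and uniform on $[0,1]$, and put $f_0=\sum_k2^{-k}\xi_k\,\mathrm{dist}(\cdot,z_k)$. For $x\ne y$, the event $f_0(x)=f_0(y)$ has probability zero. By Fubini's theorem, some realization of $f_0$ has an atomless distribution under $\mu$. Compose it with its distribution function to get $f$. The image of $f$ is compact and dense in $[0,1]$, so $f$ is onto.

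\citet{schoenfeld} proves that a Borel probability measure with full support on a Peano continuum is the image of Lebesgue measure under a continuous surjection from $[0,1]$. Apply this to $\lambda\times\mathrm{Leb}$ on $X\times[0,1]$ to get a surjection $\gamma$. Let $h$ be the first component of $\gamma\circ f$. Then $h_*\mu=\lambda$, and $\gamma\circ f$ maps $h^{-1}(x)$ onto $\{x\}\times[0,1]$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:slack}}

\begin{proof}
Suppose $\nu$ weakly dominates $\mu$ and $\nu\{\succ_ix\}>R_i(x)$ for some $i$ and some $x\in PE(P)$. The lottery $\lambda=(\mu+\nu)/2$ has the same two properties, and it has full support. Take $h$ from Lemma \ref{lem:reweight}, and let $u\circ h$ represent $P'$. Since $h$ is onto, $PE(P')=h^{-1}(PE(P))$. For all $j$ and $z$,
\[
R_j'(z)=\lambda\{\succ_jh(z)\}\ge R_j(h(z)).
\]
So $h$ restricts to a witness. The inequality is strict when $j=i$ and $h(z)=x$.
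\end{proof}

\subsection{Proof of Lemma \ref{lem:flat}}

\begin{proof}
Let $P$ be rank-minimal with $F=F(P)$ closed. By Lemma \ref{lem:slack}, (i) holds. Suppose coordinate $i$ is constant on a nonempty relatively open set $W\subset F$.

If $F$ is a single point, that point is $0$. Let $P'$ have utilities $(f,-f,\dots,-f)$, so that $PE(P')=X$. Any map from $X$ onto $PE(P)$ is then a witness with a strict inequality, a contradiction.

So $F$ has at least two points. We can find $p\in W$ and $q\in F$ with $q\ne p$ and $q_i\le p_i$. This is clear if $W$ has two points. If $W=\{p\}$, every coordinate is constant on $W$, so take any $q\ne p$ and replace $i$ by a coordinate with $q_i<p_i$. Choose efficient $x,y$ with $R(x)=p$ and $R(y)=q$. Put $t=u_i(x)$ and $a=p_i$. Then $u_i(y)\ge t$, and $u_k(y)<u_k(x)$ for some $k\ne i$.

\medskip\noindent\textbf{A neighborhood of $x$.}
By (F3), the sets $\{v\in u(PE(P)):v\ge u(x)-\eta\one\}$ are compact. They decrease to $\{u(x)\}$ as $\eta\downarrow0$. Using (F3) again, fix $\eta>0$ so small that $u_k(y)<u_k(x)-\eta$ and
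\begin{equation}\label{eq:near}
w\in PE(P),\quad u(w)\ge u(x)-\eta\one\quad\Longrightarrow\quad u_i(w)=t .
\end{equation}
For every $z\in X$ it follows that
\begin{equation}\label{eq:cap}
u_j(z)\ge u_j(x)-\eta\ \text{ for all }j\ne i\quad\Longrightarrow\quad u_i(z)\le t,
\end{equation}
since otherwise $w=e(z)$ would violate \eqref{eq:near}.

\medskip\noindent\textbf{A gap below $t$.}
The open set $\{z:u_j(z)>u_j(x)-\eta\text{ for all }j\}$ has measure $c>0$. By \eqref{eq:near}, $e$ maps it into $\{u_i=t\}$. The lottery $\nu=e_*\mu$ weakly dominates $\mu$. So by (i), every efficient $w$ with $u_i(w)<t$ has
\[
R_i(w)=\nu\{\succ_iw\}\ge\nu\{u_i>t\}+c\ge a+c .
\]
Efficient allocations with $u_i=t$ have $R_i=a$. By (F3), the ranking is a continuous function on the compact set $u(PE(P))$. Hence there is $\delta>0$ such that no efficient allocation has $t-\delta<u_i<t$.

\medskip\noindent\textbf{Construction of $P'$.}
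Let $\kappa(s)=\max\{0,\min\{1,1+s\}\}$ and define
\[
\beta(z)=\frac12\min_{j\ne i}\kappa\Big(\frac{u_j(z)-u_j(x)}{\eta}\Big),\qquad u_i'=u_i-\beta\cdot(u_i-t+\delta)^+,
\]
with $u_j'=u_j$ for $j\ne i$. Then $\beta(x)=\frac12$ and $\beta(y)=0$. By \eqref{eq:cap}, $\beta=0$ wherever $u_i>t$. Thus $u_i'=u_i$ outside the band $B=\{t-\delta<u_i\le t\}$, and $u_i'$ maps $B$ into $(t-\delta,t]$.

Suppose $u'(z)\ge u'(w)$. Then $\beta(z)\ge\beta(w)$. The expression $s-b(s-t+\delta)^+$ is strictly increasing in $s$ and nonincreasing in $b\in[0,\frac12]$, so $u(z)\ge u(w)$. If $w\in PE(P)$, this forces $u(z)=u(w)$, and then $u'(z)=u'(w)$. Hence $PE(P)\subset PE(P')$.

\medskip\noindent\textbf{The witness.}
Outside $B$ we have $R'=R$. For $z\in B$ we have $R_i'(z)\ge a$, while the gap gives $u_i(e(z))\ge t$ and so $R_i(e(z))\le a$. The other individuals' rankings are unchanged. Therefore $R\circ e\le R'$, and $e$ restricts to a witness of $P\fav P'$.

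Finally, $u_i'(x)=t-\delta/2$ and $u_i'(y)\ge t$. As $X$ is connected, the open set $\{t-\delta/2<u_i'<t\}$ is nonempty. So $R_i'(x)>a=R_i(x)$, contradicting rank-minimality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rigid}}

\begin{proof}
Let $\psi$ witness $P\fav P'$ with $P'$ continuous, and take $\phi$ from Lemma \ref{lem:tolottery}. Let $F_i$ be the $i$-th projection of $F=F(P)$. For $b\in F_i$, condition (i) and (F1) give $\mu\{R_i\circ\phi<b\}=b$. This set contains $\{R_i'<b\}$, whose measure is at least $b$ by Lemma \ref{lem:dist}(a). Hence, for each $i$ and each $b\in F_i$,
\begin{equation}\label{eq:side}
R_i'(x)<b\iff R_i(\phi(x))<b\qquad\text{for }\mu\text{-almost every }x .
\end{equation}

Call $p\in F$ \emph{two-sided} if each $p_i$ is a limit of points of $F_i$ strictly below it, and also of points of $F_i$ strictly above it. In any subset of $\R$, only countably many points fail to be limits from both sides. By (ii), each set $\{r\in F:r_i=b\}$ is closed and nowhere dense in $F$. Baire's theorem shows that the two-sided points are dense in $F$.

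We claim that each two-sided $p$ is a ranking vector under $P'$. For each $i$, fix sequences in $F_i$ that converge to $p_i$ strictly from below and strictly from above. Call their terms \emph{thresholds}. Since $\psi$ is onto, some $x_0$ has $R'(x_0)\ge p$. Sets of full measure are dense, so there are $x_k\to x_0$ that satisfy the equivalence in \eqref{eq:side} for all thresholds. Passing to a subsequence, $R(\phi(x_k))\to q\in F$.

Let $b<p_i$ be a threshold. By (F2), $R_i'(x_k)>b$ for large $k$, so $R_i(\phi(x_k))\ge b$. It follows that $q\ge p$, and hence $q=p$ by (F1).

Now let $b>p_i$ be a threshold. Since $q=p$, we have $R_i(\phi(x_k))<b$ for large $k$, so $R_i'(x_k)<b$. By (F2), $R_i'(x_0)\le b$. It follows that $R'(x_0)=p$, which proves the claim.

By (F2) and the compactness of $X$, the set $\{r:r\ge R'(z)\text{ for some }z\}$ is closed. It contains the two-sided points, so it contains $F$. For any $x\in PE(P')$ there is therefore a $z$ with
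\[
R'(z)\le R(\psi(x))\le R'(x).
\]
Since $x$ is efficient under $P'$, both inequalities are equalities.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cont}}

\begin{proof}
(a) The proof of Theorem \ref{thm:gen}(a) applies, because the continuous profile $u_i=-\mathrm{dist}(\cdot,x^*)$ has a single efficient allocation.

(b) The first statement combines Lemmas \ref{lem:slack}--\ref{lem:rigid}. Suppose $P$ is $\fav$-minimal. By \eqref{eq:roundtrip} and (F1), it is rank-minimal. Take $h$ from Lemma \ref{lem:reweight} with $\lambda=\mu$, and let $u\circ h$ represent $P'$. Then $P\fav P'$, the frontiers coincide, and under $P'$ each frontier point is attained continuum many times. By (F1), a witness of $P'\fav P$ preserves ranking vectors. As it is onto, each frontier point is attained continuum many times under $P$ as well.

Conversely, let $P$ be rank-minimal with this multiplicity, and let $P\fav P'$. Then $F(P')=F(P)$. For each frontier point, map the allocations attaining it under $P$ onto those attaining it under $P'$. This witnesses $P'\fav P$.

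(c) Replacing $f$ by $f\circ h$ with $\lambda=\mu$, we may assume that $f$ takes each value continuum many times.

Let $n=2$. Under the profile $(f,-f)$ every $x$ is efficient, with ranking vector $(1-f(x),f(x))$. Given a continuous $P$ and $s\in[0,1]$, let
\[
E_s=\{y\in PE(P):R(y)\le(1-s,s)\}.
\]
For $\epsilon>0$, Lemma \ref{lem:dist}(a) shows that the measures of $\{R_1<1-s+\epsilon\}$ and $\{R_2<s+\epsilon\}$ sum to more than one, so these sets meet. By (F2) and compactness, some $z$ has $R(z)\le(1-s,s)$, and then $e(z)\in E_s$. An efficient $y$ has disjoint sets $\{\succ_1y\}$ and $\{\succ_2y\}$, so $R_1(y)+R_2(y)\le1$. Thus the sets $E_s$ are nonempty and cover $PE(P)$. Mapping each $f^{-1}(s)$ onto $E_s$ shows that $(f,-f)$ is a lower bound.

Let $n\ge3$. For $k=1,2$, give individual $k$ the utility $f$ and everyone else $-f$. A weakly dominating lottery leaves the distribution of $f$ unchanged. The frontier is a segment on which no coordinate is constant. By (b), both profiles are rank-minimal, so a lower bound would have the same frontier as each of them. But their frontiers differ.
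\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

\begin{proof}
(a) Since $R$ is continuous, $F(P)=R(X)$ is closed. A violation of condition (ii) of Theorem \ref{thm:cont} would put a nonempty open subset of $X$ inside an indifference set, contrary to strictness. Condition (i) is ordinal efficiency, as $PE(P)=X$. So (1)--(3) are equivalent by Theorems \ref{thm:gen} and \ref{thm:cont}.

A lottery $\nu$ weakly dominates $\mu$ if and only if $\int g_i(R_i)\,d(\mu-\nu)\ge0$ for all $i$ and all continuous nondecreasing $g_i$. Hence $\inf_g\int D_g\,d(\mu-\nu)$ equals $\sum_i\int R_i\,d(\mu-\nu)$ for such $\nu$, and equals $-\infty$ for all other $\nu$. By (F4), (3) holds if and only if
\[
\sup_\nu\,\inf_g\int D_g\,d(\mu-\nu)=0 .
\]
The lotteries form a weakly compact convex set, and the tuples $g$ form a convex set. The integral is affine and continuous in each argument. Under these conditions the minimax theorem of \citet{sion} allows us to exchange the supremum and the infimum. The left side becomes $\inf_g\big(\int D_g\,d\mu-\min_XD_g\big)$, which vanishes exactly when (4) holds.

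\medskip
(b) Since $PE(P)=X$, the sets $\{\succ_1x\}$ and $\{\succ_2x\}$ are disjoint. Their union omits only allocations that both individuals find indifferent to $x$, a null set. So $R_1+R_2=1$, and (4) holds with $g=0$.

\medskip
(c) Having an improving trade is an open condition on $u$. By (F5), it suffices to show that it is dense in $\mathcal G$. We do so by attaching a small copy of the example of Section \ref{sec:ex} at a favorite allocation of individual 1.

The set $\Sigma\cap\R^3_+$, with $\Sigma$ as in \eqref{eq:surface}, lies in $[0,\frac12]^3$. It consists of three convex quadrilaterals that share the point $(\frac14,\frac14,\frac14)$, and no coordinate is constant on any of them. The segment from $(-2,1,1)$ to that point also lies in $\Sigma$. Take a polygonal path that follows this segment and then visits the six utility vectors of Section \ref{sec:ex} inside $\Sigma\cap\R^3_+$. Choose intermediate vertices so that no coordinate is constant on any edge. Subtract the starting point, and repeat the third coordinate for individuals $4,\dots,n$. This gives a path $\zeta:[0,1]\to\R^n$ whose distinct values are incomparable, with
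\[
\zeta(0)=0,\qquad\zeta_1(s)>0>\zeta_j(s)\quad\text{for }s>0,\ j\ne1 .
\]

Let $u\in\mathcal G$. Let $x_0$ maximize $u_1$, and write $p=u(x_0)$ and $\rho=|x-x_0|$. For $0<\delta<\max_X\rho$, define
\[
u^\delta(x)=\begin{cases}p+\delta\,\zeta(1-\rho/\delta),&\rho\le\delta,\\[2pt] u\big(x_0+(1-\delta/\rho)(x-x_0)\big),&\rho\ge\delta .\end{cases}
\]
This map is continuous, converges uniformly to $u$ as $\delta\to0$, and has an improving trade.

It is strict. On $\{\rho\le\delta\}$, each level set lies in finitely many spheres. On $\{\rho>\delta\}$, each level set lies in the preimage of a null set under a diffeomorphism.

It also makes every allocation efficient. Distinct values from the same line of the definition are incomparable, and $p$ is a value of both lines. Let $v\ne p$ come from the first line and $w$ from the second. Then $v_1>p_1\ge w_1$. Since $p$ does not dominate $w$, some $j\ne1$ has $w_j\ge p_j>v_j$. So $v$ and $w$ are incomparable, and $u^\delta\in\mathcal G$.
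\end{proof}

\subsection{Proof of Theorem \ref{thm:private}}

\begin{proof}
If $x$ is Pareto dominated, then some allocation is strictly better than $x$ for everyone. Indeed, an individual who gains strictly holds a nonzero bundle, and she can share a small fraction of it with the others.

\medskip
\emph{Each of (1) and (2) implies (3).} Every value $t$ of $u_i$ is attained at an efficient allocation. To see this, fix $j\ne i$ and maximize $u_j$ subject to $u_i\ge t$. A maximizer is efficient by the observation above. It has $u_i=t$, since otherwise $i$ could give something to $j$.

So under (1), Lemma \ref{lem:slack} shows that $\mu$ is ordinally efficient. Under (2), Theorem \ref{thm:gen} shows the same. A dominated allocation would give an improving trade with $k=1$, so (F5) yields (3).

\medskip
\emph{(3) implies (4).} Let $a$ and $a+d$ lie in $[0,\omega]$, and write $d=d^+-d^-$ for the positive and negative parts. Fix $i\ne j$. Compare giving them the bundles $(a+d,d^-)$ with giving them $(a,d^+)$. Both choices use $a+d^+\le\omega$, and a third individual receives the rest. Neither allocation dominates the other, so
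\[
\operatorname{sign}\big(u_i(a+d)-u_i(a)\big)=\operatorname{sign}\big(u_j(d^+)-u_j(d^-)\big).
\]
Taking $a=d^-$ shows that the right side does not depend on $j$. Call it $s(d)$. Thus whether a trade $d$ is desirable depends neither on the individual nor on her initial bundle.

Clearly $s(-d)=-s(d)$. Moving from $d^-$ to $d^+$ in two equal steps gives $s(d/2)=s(d)$. Suppose $s(c)=s(d)=1$. Start at $(c^-+d^-)/2$ and make the trades $c/2$ and $d/2$ in turn. This stays within $[0,\omega]$, so $s((c+d)/2)=1$.

Hence the open set $C=\{d\in\operatorname{int}[-\omega,\omega]:s(d)=1\}$ is midpoint convex, and therefore convex. It omits $0$ and contains small positive multiples of the unit vectors. By separation, there is $p\in\R^L_{++}$ with $p\cdot d>0$ on $C$. It follows that $s(d)=\operatorname{sign}(p\cdot d)$ whenever $s(d)\ne0$.

If $s(d)=0$, start from the interior bundle $\omega/2-d/4$. Monotonicity gives $s(d/2\pm\epsilon\omega)=\pm1$ for small $\epsilon>0$, so $p\cdot d=0$. Thus $p\cdot x_i$ represents every $P_i$.

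\medskip
\emph{(4) implies (1) and (2).} The profile is strict, and the utilities $p\cdot x_i$ have the constant sum $p\cdot\omega$. So $PE(P)=X$, and $\mu$ is ordinally efficient by (F4). Theorem \ref{thm:generic}(a) completes the proof.
\end{proof}

\end{document}
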